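# The Parametric Rate for an Unknown Tame Family in Partially Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the nonparametric component $g$ of a partially linear model can be estimated at the parametric rate whenever it is a parametric function, without knowing its family. We assume a nondegenerate random design, bounded covariates and regression function, and sub-Gaussian errors, all with known bounds. Take any countable dictionary of families definable in the structure $\mathbb R_{\rm an,exp}$. An example is the set of all finite formulas built from arithmetic, $\exp$, $\log$, case distinctions and trigonometric functions of bounded arguments. We construct one estimator with the following property. If $g$ belongs to a family of the dictionary with $d$ real parameters, the integrated MSE is at most $C(d+1)/n$ for all $n$ beyond a threshold depending on $g$. The constant $C$ depends on neither the family nor the dictionary, and no smoothness, identifiability or compactness is required. The same estimator attains the minimax rate on every Hölder ball. A second stage gives pointwise MSE $O(n^{-1})$ outside a set of lower dimension. Definability cannot be replaced by smoothness: on some $C^\infty$ one-parameter family, no estimator has the parametric rate at every member.

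**Key words and phrases.** Partially linear model, adaptability, parametric rate, o-minimal structure, metric dimension, local fitting.

## 1. Introduction

Partially linear models combine a linear effect with an unrestricted one; see Härdle, Liang and Gao (2000). We consider the random design model

$$Y_i=X_i^\top\beta+g(T_i)+\varepsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where the observations are independent and identically distributed, $X_i\in\mathbb R^p$, $T_i\in[0,1]^m$, and $\beta$ and $g$ are unknown. The case $p=0$ is allowed. We write $\|\cdot\|$ for the norm of $L_2[0,1]^m$.

For $m=1$ and twice differentiable $g$, the usual smoothers have MSE of order $n^{-4/5}$. Wang and Lin asked for a procedure that uses no knowledge of the form of $g$, has the rate $n^{-1}$ if $g$ happens to be parametric, and has the nonparametric rate otherwise. Following Hjort and Glad (1995) and Naito (2004), they multiplied a series estimator by a local correction. Their conditions concern the expansion of $g$ in the chosen basis. Accordingly, their simulations with a trigonometric basis show a gain for $\sin(\pi t)$ but not for the equally parametric $t^3$.

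Earlier theory answers parts of this question.

- Minimum complexity estimators handle countably many families, but their general bound for a smooth $d$-parameter family is $d\log n/n$ (Barron and Cover (1991)).
- The logarithm disappears for models of finite metric dimension (Le Cam (1973)), and one can select among countably many such models (Birgé (2006)). Finite metric dimension has to be verified, however, and it fails even for indicators of intervals. Each model also pays a weight that tends to infinity along the list.
- For a single known family, Ibragimov and Has'minskii (1981) treat particular cusps and jumps. Watanabe (2009) obtains the rate $n^{-1}$ without identifiability for analytic families on compact parameter sets.
- General definable families have finite Vapnik–Chervonenkis dimension (Aschenbrenner et al. (2016); see Kratsios et al. (2026) for neural networks). The resulting bounds for squared error again contain $\log n$.

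In this paper we answer the question for all *tame* families, that is, families definable in $\mathbb R_{\rm an,exp}$. Under the design, boundedness and error conditions of Section 3, for any countable dictionary of such families, one estimator satisfies

$$\limsup_{n\to\infty}\ nE\|\hat g_n-g\|^2\le C\{d(g)+1\}. \tag{1.2}$$

Here $d(g)$ is the least number of real parameters of a family in the dictionary that contains $g$. Thus, asymptotically, one pays only for the real parameters. The length of the formula, its singularities and its position in the dictionary do not enter the bound.

The proof has two main steps. First, every bounded tame family with $d$ parameters splits into countably many sets whose metric dimension at small scales is at most $14d$. Second, countably many sets of the same dimension can be pulled apart, so that they share a single penalty. Countable decompositions were used for target-dependent rates in active learning by Balcan, Hanneke and Vaughan (2010), and the Hausdorff dimension of definable metric spaces was studied by Maříková and Walsberg (2015).

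Like the results of Wang and Lin, (1.2) concerns a fixed $g$. It cannot hold uniformly over each family (Example 3). We do not treat fixed designs or errors with only two moments, and we make no claim of computational efficiency.

Section 2 constructs the estimator and Section 3 states the main results. Section 4 extends them to pointwise MSE. Examples are given in Section 5 and proofs in Section 6.

## 2. The Estimation Procedure

Start with the sets given by polynomial inequalities, the graph of $\exp$, and the graphs of analytic functions restricted to compact cubes inside their domains. A set is *definable* (in $\mathbb R_{\rm an,exp}$) if it is obtained from these by finitely many unions, complements, products and projections. It is *subanalytic* if this can be done without $\exp$. A function is definable or subanalytic if its graph is.

Fix $\kappa\ge1$. A *tame family with $d$ parameters* is a definable function

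$$f:\Theta\times[0,1]^m\to[-\kappa,\kappa],\qquad \Theta\subset\mathbb R^d,$$

with members $f_\theta=f(\theta,\cdot)$. A *dictionary* $\mathcal L$ is a countable collection of tame families. Let $d(g)$ be the least number of parameters of a family in $\mathcal L$ containing $g$, with $d(g)=\infty$ if there is none.

The leading example is the dictionary $\mathcal L_0$ of all finite expressions in the coordinates of $t$ and $\theta$, the rational numbers and $\pi$. The permitted operations are $+,-,\times,\div,\exp,\log,\operatorname{sign}$, and the restrictions of $\sin$, $\cos$, $\arctan$ and the normal distribution function to $[-N,N]$, $N=1,2,\dots$. Undefined operations return $0$, and the final value is truncated to $[-\kappa,\kappa]$.

Call $F\subset L_2$ *$D$-regular with radius $r>0$* if, for each $0<\eta\le r$, every subset of $F$ whose mutual distances all lie in $(\eta,5\eta)$ has at most $e^D$ points. This is a small-scale version of Le Cam's dimension. A *$\delta$-net* of a set is a maximal subset with mutual distances greater than $\delta$.

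Fix an integer $M\ge1$. By Theorem 3.2 below, the families in $\mathcal L$ with $M-1$ parameters are covered by compact $14M$-regular sets $F_{M,1},F_{M,2},\dots$ of functions bounded by $\kappa$. Some of these sets may be empty. We separate them by putting

$$G_{M,j}=\bigcup_{k\le j}\big\{f\in F_{M,k}:\ \operatorname{dist}(f,F_{M,i})\ge 1/j\ \text{ for all } i<k\big\}. \tag{2.1}$$

The compact sets $G_{M,j}$ increase with $j$. Their union is $\bigcup_kF_{M,k}$, because a function has positive distance from each set preceding the first one that contains it. The $j$ parts of (2.1) are at least $1/j$ apart. Hence $G_{M,j}$ is itself $14M$-regular, with radius $r_{M,j}$ equal to the minimum of $1/(5j)$ and the radii of $F_{M,1},\dots,F_{M,j}$.

Cover $G_{M,j}$ by a finite number $N_{M,j}\ge1$ of sets of diameter at most $r_{M,j}$. Let $j(M,n)$ be the largest $j\le n$ with

$$N_{M,j}\sqrt{M/n}\le r_{M,j}. \tag{2.2}$$

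If there is none, put $j(M,n)=0$ and $G_{M,0}=\emptyset$. For fixed $M$, $j(M,n)\to\infty$ as $n\to\infty$.

Next we add a series approximation. Take the largest total degree for which the polynomials on $[0,1]^m$ form a space of dimension at most $M$. Let $\mathcal P_M$ consist of the members of this space bounded by $2\kappa$. Let $S_{M,n}$ be the union of a $\sqrt{M/n}$-net of $G_{M,j(M,n)}$ and a $\sqrt{M/n}$-net of $\mathcal P_M$. We fix Borel versions of its finitely many elements, bounded by $2\kappa$. Let $\mathcal N_n$ be an $n^{-1/2}$-net of $\{b\in\mathbb R^p:|b|\le\kappa\}$.

Finally, let $(\hat M,\hat\beta,\hat g_n)$ minimize

$$\sum_{i=1}^n\{Y_i-X_i^\top b-f(T_i)\}^2+AM \tag{2.3}$$

over $1\le M\le n$, $b\in\mathcal N_n$ and $f\in S_{M,n}$, with ties broken in a fixed order. Here $A$ is a sufficiently large constant depending only on $\kappa$ and $p$.

## 3. Asymptotic Behavior

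We use the following conditions, in which $\kappa$ is known.

(i) $T$ has a density between $1/\kappa$ and $\kappa$ on $[0,1]^m$, and the eigenvalues of $E\{\operatorname{Cov}(X\mid T)\}$ are at least $1/\kappa$.

(ii) $|X|\le\kappa$, $|\beta|\le\kappa$ and $\sup|g|\le\kappa$.

(iii) $E(e^{u\varepsilon}\mid X,T)\le e^{\kappa u^2/2}$ for all real $u$.

**Theorem 3.1** *Let $\mathcal L$ be any dictionary and assume (i)–(iii).*

*(I) There is a constant $C$, depending only on $\kappa$ and $p$, with the following property. For every $g$ with $d(g)<\infty$ there is $n_0$ such that*

$$E\|\hat g_n-g\|^2+E|\hat\beta-\beta|^2\le \frac{C\{d(g)+1\}}{n}\qquad\text{for all } n\ge n_0 .$$

*(II) For every $s>0$, the left side is $O(n^{-2s/(2s+m)})$, uniformly over the functions $g$ satisfying (ii) in any Hölder ball of smoothness $s$.*

The rate in (II) is the minimax rate of Stone (1982). Part (I) rests on the following geometric result.

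**Theorem 3.2** *The members of a tame family with $d$ parameters are covered by countably many compact $14d$-regular subsets of $\{f\in L_2:|f|\le\kappa\}$.*

Having finitely many parameters is not enough for the parametric rate, even with infinite smoothness.

**Theorem 3.3** *Let $p=0$ and $m=1$, let $T$ be uniform, and let $\varepsilon\sim N(0,1)$ be independent of $T$. For every positive sequence $\omega_n=o(\log n)$ there is $f\in C^\infty([0,1]^2)$ with $|f|\le1$ such that, for every sequence of estimators $g_n^*$, some $\theta\in[0,1]$ satisfies*

$$\limsup_{n\to\infty}\ \frac n{\omega_n}\,E_\theta\|g_n^*-f_\theta\|^2=\infty .$$

We add two comments.

(A) Linear growth in $d$ is optimal. Consider a known, full-dimensional linear family with $d$ parameters, uniform design and standard normal errors. Every estimator has $\limsup nE\|g_n^*-g\|^2\ge d$ at almost every parameter (see van der Vaart (1997)). For these models, not knowing the family therefore costs only a bounded factor.

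(B) Part (I) holds at every parameter value. This includes values at which the family is not identifiable, or the Fisher information is singular or does not exist.

## 4. Extension

We now turn to pointwise MSE, the criterion used by Wang and Lin, and adjust $\hat g_n$ by local $L_2$-fitting.

For each family $f\in\mathcal L$, fix a cell decomposition of $\Theta\times[0,1]^m$ such that $f$ is analytic on each cell; see (F1) in Section 6. A *chart* is a triple $(f,K,U)$ such that $K\times U$ lies in one cell. Here $K$ is a closed rational cube in the coordinates of a base cell (a point if that cell is a point), and $U$ is a closed rational $m$-dimensional cube. Enumerate the charts of all families as $(f^{(k)},K_k,U_k)$.

Let $\hat\theta_k$ minimize $\|f^{(k)}_\theta-\hat g_n\|_{L_2(U_k)}$ over $K_k$. Accept chart $k$ if this minimum is at most $n^{-1/4}$. Put

$$\check g_n(t)=f^{(k)}_{\hat\theta_k}(t), \tag{4.1}$$

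where $k$ is the first accepted chart with $t$ in the interior of $U_k$. If there is none, put $\check g_n(t)=0$.

To protect against nonparametric $g$, fix $s>0$ and put $h_n=(\log n/n)^{1/(2s+m)}$. Fit a polynomial of degree $\lfloor s\rfloor$ by least squares to the values $Y_i-X_i^\top\hat\beta$ with $T_i$ in the cube of side $h_n$ centred at $t$. Let $\tilde g_n(t)$ be its value at $t$, truncated to $[-\kappa,\kappa]$, or $0$ if the fit is not unique. Let $\bar g_n(t)$ be the point nearest to $\check g_n(t)$ in

$$[\tilde g_n(t)-\tau_n,\ \tilde g_n(t)+\tau_n],\qquad \tau_n=A'h_n^s,$$

where $A'$ is a sufficiently large constant depending on $\kappa$, $s$ and $m$.

**Theorem 4.1** *Assume (i)–(iii).*

*(I) If $d(g)<\infty$, there is an open set $\Omega_g\subset(0,1)^m$ whose complement in $[0,1]^m$ is definable of dimension less than $m$ (hence finite if $m=1$), such that*

$$E\sup_{t\in\Omega_0}|\check g_n(t)-g(t)|^2=O(n^{-1})$$

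*for every compact $\Omega_0\subset\Omega_g$. Moreover, $MSE(\bar g_n(t))=O(n^{-1})$ for every $t\in\Omega_g$.*

*(II) For the chosen $s$ and every $t\in(0,1)^m$, $MSE(\bar g_n(t))=O\{(\log n/n)^{2s/(2s+m)}\}$, uniformly over the functions $g$ satisfying (ii) in any Hölder ball of smoothness $s$.*

The constants in Theorem 4.1 (I) depend on $g$ and on $\Omega_0$ or $t$. The logarithm in (II) is the known price of pointwise superefficiency (Brown and Low (1996)).

## 5. Examples

We take $\mathcal L=\mathcal L_0$ and assume (i)–(iii).

**Example 1.** The functions $\sin(\pi t)$ and $t^3$ simulated by Wang and Lin both have $d(g)=0$. The function $\theta_1\sin(\theta_2t+\theta_3)+\theta_4t^{\theta_5}$, with $\theta_5>0$, has $d(g)\le5$. The same procedure estimates all three at the rate $n^{-1}$.

**Example 2.** The function $\theta_1|t-\theta_2|^{\theta_3}+\theta_4I(t>\theta_5)$, with $\theta_3>0$, has a singularity of unknown order and a jump at an unknown place. Again $d(g)\le5$. Free-knot splines and regression trees are covered in the same way. So is every ReLU or sigmoid network with $d$ weights and biases. Its risk is eventually at most $C(d+1)/n$, whatever its depth and input dimension, and without knowledge of its architecture.

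**Example 3.** In the setting of Theorem 3.3, consider the two-parameter family $I(\theta_1<t<\theta_2)$. Take $\lfloor\sqrt n\rfloor$ disjoint intervals of length $\eta^2=\log n/(100n)$. By (6.4) below, for large $n$ every estimator has risk above $\log n/(800n)$ at one of their indicators. Thus $n_0$ in Theorem 3.1 must depend on $g$.

## 6. Proofs

We use four known facts.

**(F1)** (van den Dries (1998), Chapters 3, 4, 6 and 7; van den Dries and Miller (1994).) Conditions written with definable functions, inequalities and real quantifiers give definable sets. A definable subset of $\mathbb R$ is a finite union of points and intervals. A definable subset of $\mathbb R^e$ with empty interior is nowhere dense and has dimension less than $e$. A definable equivalence relation has a definable set of representatives.

A definable subset of $\mathbb R^q\times\mathbb R^m$ splits into finitely many cells on which finitely many given definable functions are analytic and of constant sign. The projections of the cells to $\mathbb R^q$ are the *base cells*; any two are equal or disjoint. A coordinate projection maps each base cell by an analytic diffeomorphism onto an open subset of some $\mathbb R^e$. A cell with base $Z$ is either open in $Z\times\mathbb R^m$ or has fibres of dimension less than $m$. A subanalytic function agrees, on each of finitely many subanalytic cells, with a subanalytic $C^1$ function defined on a neighbourhood of the cell.

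**(F2)** (van den Dries, Macintyre and Marker (1994), Corollary 4.7.) On each of finitely many definable pieces, a definable function is a finite composition of subanalytic functions, $\exp$ and $\log$.

**(F3)** (Lion and Rolin (1997); see Cluckers and Miller (2011), Theorem 2.4.) Given finitely many subanalytic functions $\phi_i(w,y)$, $y\in\mathbb R$, their common domain splits into finitely many subanalytic pieces on which

$$\phi_i(w,y)=a_i(w)\,|y-c(w)|^{e_i}\,u_i(w,y).$$

Here $a_i$ and $c$ are subanalytic, $y\neq c(w)$, the $e_i$ are rational, and the $|u_i|$ lie between two positive constants.

**(F4)** (Aschenbrenner et al. (2016), Theorem 1.1.) A definable family of sets with $d$ parameters cuts out $O(N^d)$ subsets of any $N$ points.

**Lemma 6.1** *Let $\phi_0,\dots,\phi_r$ be nowhere vanishing subanalytic functions on a subset of $\mathbb R^q\times\mathbb R^r$. Their domain is a finite union of subanalytic sets on each of which*

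$$\sum_{i=0}^r n_i\log|\phi_i(v,z)|-a(v)$$

*is bounded, for some nonzero integer vector $(n_0,\dots,n_r)$ and some function $a$.*

*Proof.* The case $r=0$ is trivial. For $r\ge1$, apply (F3) with $y=z_r$. On each piece, choose $r$ linearly independent integer vectors orthogonal to $(e_0,\dots,e_r)$. For each such vector $(l_i)$, the sum $\sum l_i\log|\phi_i|$ differs by a bounded amount from $\log\prod|a_i|^{l_i}$. These $r$ products are nowhere vanishing subanalytic functions of $(v,z_1,\dots,z_{r-1})$, so induction applies to them. The resulting combination of the $r$ vectors is nonzero by their independence. ∎

Integrals of subanalytic families are definable (Comte, Lion and Rolin (2000)). We need a substitute in the presence of $\exp$. The proof below is a parametric version of asymptotic integration in Hardy fields of finite rank (Rosenlicht (1983)).

**Lemma 6.2** *Let $h(v,t)\ge0$ be bounded and definable, with $t\in[0,1]^m$, and let $\gamma>1$. There is a definable $J$ such that $J(v)\le\int h(v,t)\,dt\le\gamma J(v)$ for all $v$.*

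*Proof.* By Fubini's theorem, with $\gamma^{1/m}$ in place of $\gamma$, we may take $m=1$. Write $x$ for $t$ and a prime for $\partial/\partial x$. A *band* is a cell $\{(v,x):v\in Z,\ a(v)<x<b(v)\}$. To *subdivide* means to apply (F1) and discard the cells whose fibres are points. We also discard $\{h=0\}$.

Call a band *good* if it carries a definable $\Psi$, continuously differentiable in $x$, with $\Psi'/h$ between two positive constants. It suffices to subdivide into good bands. Indeed, a further subdivision gives $c/\gamma\le\Psi'/h\le c$ on each band, for some constant $c>0$. We then take for $J(v)$ the sum of $\{\Psi(v,b(v)-)-\Psi(v,a(v)+)\}/c$ over the bands above $v$.

*Step 1.* By (F2) we may work on a band carrying analytic functions $z_1=x,z_2,\dots,z_r=h$. Each $z_j$ with $j\ge2$ is the exponential or logarithm of an earlier one, or a subanalytic function of $v$ and the earlier ones. The number $r$ is now fixed.

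Consider the functions that, after subdividing, have the form $\phi(v,z(v,x))$ with $\phi$ subanalytic. This class is closed under arithmetic operations. It is also closed under differentiation. To see this, subdivide so that $(v,z)$ stays in one cell on which $\phi$ agrees with a subanalytic $C^1$ function, and use the chain rule. Each $z_j'$ belongs to the class by induction on $j$, using the same argument together with $(e^{z_l})'=e^{z_l}z_l'$ and $(\log z_l)'=z_l'/z_l$.

*Step 2.* Put $H_0=h$ and $y_0=x$. For $0\le i\le r+1$ define

$$c_i=H_i'/h,\qquad H_{i+1}=H_i/c_i,\qquad y_{i+1}=\log|H_i|,$$

subdividing so that each $c_i$ has constant sign. As long as the recursion is defined, $h=H_iy_i'$. If some $c_i$ vanishes identically, we stop, and the band is good with $\Psi=H_iy_i$. Otherwise $c_0,\dots,c_{r+1}$ vanish nowhere. Since $\log|c_i|=y_{i+1}-y_{i+2}$, we have for $0\le i\le r$

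$$y_{i+1}'=c_iy_i',\qquad(\log|c_i|)'=(1-c_{i+1})y_{i+1}',\qquad(1/c_i)'=(c_{i+1}-1)y_i'. \tag{6.1}$$

The functions $c_0,\dots,c_r$ belong to the class of Step 1. By Lemma 6.1, after subdividing there is a nonzero integer vector $(n_i)$ such that $\Lambda=\sum_{i=0}^rn_i\log|c_i|$ has uniformly bounded oscillation on the fibres. Put $\alpha=1/(6\sum|n_i|)$. Subdivide once more, so that each of $|c_1|,\dots,|c_{r+1}|$ stays in one of $(0,\alpha)$, $[\alpha,3]$ and $(3,\infty)$.

*Step 3.* There are three cases.

(a) Some $|c_i|$ stays in $[\alpha,3]$. Then $\Psi=\pm H_i$ shows that the band is good.

(b) Some $|c_{i+1}|$ exceeds $3$. On each fibre $y_i$ is strictly monotone, and we use it as the coordinate. By (6.1), the positive function $|1/c_i|$ is monotone in $y_i$, with slope exceeding $2$ in absolute value. The range of $y_i$ therefore has a finite endpoint $y^*(v)$ on the side towards which $|1/c_i|$ decreases, and $|1/c_i|\ge2|y_i-y^*|$. The function $y^*$ is definable. For $\Psi=(y_i-y^*)H_i$ we get

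$$\Psi'/h=1+(y_i-y^*)c_i\in[1/2,3/2].$$

(c) All of $|c_1|,\dots,|c_{r+1}|$ are below $\alpha$. Let $i$ be the first index with $n_i\ne0$. By (6.1),

$$\Big|\frac{\Lambda'}{y_{i+1}'}\Big|=\Big|n_i(1-c_{i+1})+\sum_{j>i}n_j(1-c_{j+1})c_{i+1}\cdots c_j\Big|\ge1-\alpha-2\alpha\sum_j|n_j|\ge\frac12 .$$

So $\Lambda$ is monotone on each fibre, and $y_{i+1}=\log|H_i|$ has uniformly bounded oscillation there. Let $x_0(v)$ be the midpoint of the fibre and put $\Psi=H_i(v,x_0(v))\,y_i$. Then $\Psi'/h=H_i(v,x_0(v))/H_i(v,x)$ lies between two positive constants. ∎

**Lemma 6.3** *Let $f$ be a tame family with $d$ parameters and let $0<\eta\le1$. If $P$ members have mutual distances greater than $\eta$, then $P\le C_f\,\eta^{-3d}$, where $C_f$ does not depend on $\eta$.*

*Proof.* We use the sampling argument of Dudley (1978). Assume $P\ge2$, and give $[0,1]^m\times[-\kappa,\kappa]$ the uniform distribution. The subgraphs of any two of the members differ on a set of probability at least $\eta^2/(4\kappa^2)$. By the union bound, $N=\lceil8\kappa^2\eta^{-2}\log P\rceil$ independent points distinguish all $P$ subgraphs with positive probability. Hence (F4) gives $P\le C(\eta^{-2}\log P)^d\le C'\eta^{-2d}P^{1/3}$. ∎

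**Lemma 6.4** *Let $F$ be $D$-regular with radius $r$, and let $0<\delta\le\Delta\le4r$. A subset of $F$ of diameter at most $\Delta$ is a union of at most $(2\Delta/\delta)^{2D}$ sets of diameter at most $\delta$.*

*Proof.* A $\Delta/4$-net of the subset has at most $e^D$ points. So the subset splits into at most $e^D$ sets of diameter at most $\Delta/2$. Repeat this $\lceil\log_2(\Delta/\delta)\rceil$ times. ∎

**Proof of Theorem 3.2** Put $\rho(\theta,\theta')=\|f_\theta-f_{\theta'}\|$. By Lemma 6.2 there is a definable $\tilde\rho$ with $\rho\le\tilde\rho\le2\rho$. In particular, the relation $\rho=0$ is definable. Passing to a definable set of representatives, we may assume that $\rho$ is a metric on $\Theta$.

We show, by induction on $\dim Z$, that the image in $L_2$ of each definable $Z\subset\Theta$ is a countable union of $14d$-regular sets. This is clear for finite $Z$.

In general, decompose $Z\times[0,1]^m$ into cells on which $f$ is continuous. Let $Z'$ be a base cell, which we may assume has positive dimension. For $\theta\in Z'$ and almost every $t$, the point $(\theta,t)$ lies in a cell that is open in $Z'\times\mathbb R^m$. By dominated convergence, $\theta\mapsto f_\theta$ is continuous from $Z'$ to $L_2$. In its coordinates, $Z'$ is a countable union of closed cubes, and it suffices to treat one such cube $K$. By compactness and injectivity, $\rho$ induces the Euclidean topology on $K$.

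Let $k=81^{3d}+1$. Call $\theta\in K$ *crowded at scale $\eta$* if there are $\theta_1,\dots,\theta_k\in K$ with

$$\tilde\rho(\theta,\theta_i)<10\eta\ \text{ for all } i,\qquad\tilde\rho(\theta_i,\theta_j)>\eta\ \text{ for } i\ne j.$$

This is a definable condition on $(\theta,\eta)$. Let $B_j$ be the set of points crowded at every scale $\eta\le1/j$, and let $\Gamma_j$ be the set of points crowded at no such scale. For fixed $\theta$, the crowded scales form a finite union of points and intervals. Therefore

$$K=B\cup\bigcup_j\Gamma_j,\qquad B=\bigcup_jB_j .$$

The set $B$ is definable, since it consists of the points crowded at all sufficiently small scales.

Suppose $k$ points of $\Gamma_j$ had mutual $\rho$-distances in $(\eta,5\eta)$, with $\eta\le1/j$. Each of them would be crowded at scale $\eta$, which is impossible. Since $k-1\le e^{14d}$, the image of $\Gamma_j$ is $14d$-regular.

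We claim that $B$ has empty interior. Otherwise, by Baire's theorem and (F1), some $B_j$ has nonempty interior. It then contains a ball $\{\theta\in K:\rho(\theta,\theta_0)<r\}$. Put

$$\eta_1=\min(1/j,\ r/11),\qquad \eta_i=81^{1-i}\eta_1 .$$

Build a tree with root $\theta_0$. The children of a point of generation $i-1$ are $k$ points witnessing that it is crowded at scale $\eta_i$. The construction never stops, because all its points lie within $10\sum_i\eta_i<r$ of $\theta_0$ and hence in $B_j$.

Siblings of generation $i$ are more than $\eta_i/2$ apart in $\rho$. All descendants of a point of generation $i$ lie within $10\sum_{l>i}\eta_l=\eta_i/8$ of it. So generation $i$ consists of $k^i$ points with mutual distances greater than $\eta_i/4$. Lemma 6.3 gives $k^i\le C\,81^{3di}$ for all $i$, with $C$ independent of $i$. Letting $i\to\infty$ gives $k\le81^{3d}$, a contradiction. This limit is what removes every constant depending on the family.

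Thus $\dim B<\dim K\le\dim Z$, and the induction hypothesis applies to $B$. This completes the induction.

Finally, by separability, a regular set with radius $r$ splits into countably many sets of diameter at most $4r$. These are totally bounded by Lemma 6.4, so their closures are compact. The closures are still $14d$-regular, because the interval $(\eta,5\eta)$ is open, and their elements are still bounded by $\kappa$. ∎

**Proof of Theorem 3.1** Put $\delta=\sqrt{M/n}$. We first show that, for every $g\in L_2$ and every integer $l\ge1$,

$$\#\{f\in S_{M,n}:\|f-g\|\le l\delta\}\le(4l)^{43M}. \tag{6.2}$$

By comparison of volumes, the net of $\mathcal P_M$ contributes at most $(2l+1)^M$ points. For the other net, suppose $j=j(M,n)\ge1$, and write $D=14M$ and $r=r_{M,j}$. If $l\delta\le r$, Lemma 6.4 bounds its contribution by $(4l)^{2D}$. If $l\delta>r$, then by Lemma 6.4 and (2.2) the whole net has at most

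$$N_{M,j}(2r/\delta)^{2D}\le l(2l)^{2D}\le(4l)^{3D}$$

points. Adding the two contributions proves (6.2).

Until (6.3), all constants depend only on $\kappa$ and $p$. For a candidate $u=(M,b,f)$ put

$$\ell(u)=|b-\beta|^2+\|f-g\|^2,\qquad w_i=X_i^\top(b-\beta)+f(T_i)-g(T_i),\qquad Z(u)=\sum_{i=1}^n(w_i^2-2\varepsilon_iw_i).$$

The selected candidate $\hat u$ minimizes $Z(u)+AM$. By (i) and (ii), $|w_1|\le5\kappa^2$ and

$$Ew_1^2\ge|b-\beta|^2/\kappa,\qquad\|f-g\|^2\le2\kappa\{Ew_1^2+\kappa^2|b-\beta|^2\},\qquad Ew_1^2\le2\kappa^2\ell(u).$$

So $Ew_1^2$ lies between two positive multiples of $\ell(u)$.

Let $\lambda=1/(50\kappa^4)$. Apply (iii) conditionally, and then use $e^{-x}\le1-x/2$ and $e^x\le1+2x$ on $[0,1]$. For some constants $a,a'>0$, this gives

$$Ee^{-\lambda Z(u)}\le\big(Ee^{-\lambda w_1^2/2}\big)^n\le e^{-2an\ell(u)},\qquad Ee^{\lambda Z(u)}\le\big(Ee^{3\lambda w_1^2/2}\big)^n\le e^{a'n\ell(u)}.$$

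By (6.2),

$$\sum_{f\in S_{M,n}}e^{-an\|f-g\|^2}\le\sum_{l\ge1}\big\{(4l)^{43}e^{-a(l-1)^2}\big\}^M\le C_1^M .$$

Similarly, $\sum_{b\in\mathcal N_n}e^{-an|b-\beta|^2}\le\sum_{l\ge1}(2l+1)^pe^{-a(l-1)^2}=C_2$. Hence the sum over all candidates

$$\Sigma=\sum_u\exp\{an\ell(u)-\lambda Z(u)-\lambda AM\}$$

satisfies $E\Sigma\le C_2\sum_{M\ge1}C_1^Me^{-\lambda AM}$. We choose $A$ so that this is at most $1$.

For any fixed candidate $u^*=(M^*,b^*,f^*)$, the definition of $\hat u$ gives

$$e^{an\ell(\hat u)}\le\Sigma\,e^{\lambda Z(\hat u)+\lambda A\hat M}\le\Sigma\,e^{\lambda Z(u^*)+\lambda AM^*}.$$

Take square roots, apply the Cauchy–Schwarz inequality, and choose $b^*$ within $n^{-1/2}$ of $\beta$. We obtain

$$\log Ee^{an\ell(\hat u)/2}\le C_3\min_{1\le M\le n}\big\{M+n\operatorname{dist}(g,S_{M,n})^2\big\}. \tag{6.3}$$

By Jensen's inequality, the right side also bounds $anE\ell(\hat u)/2$.

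For (I), take $M=d(g)+1$. For all large $n$ we have $M\le n$ and $g\in G_{M,j(M,n)}$. Then $n\operatorname{dist}(g,S_{M,n})^2\le M$, and the right side of (6.3) is at most $2C_3M$.

For (II), Jackson's theorem gives a polynomial of the degree allowed in $\mathcal P_M$ within $O(M^{-s/m})$ of $g$ in the supremum norm, uniformly over the ball. For large $M$ it is bounded by $2\kappa$, and so lies in $\mathcal P_M$. Now take $M=\lceil n^{m/(2s+m)}\rceil$ in (6.3). ∎

**Proof of Theorem 3.3** Suppose that $k$ functions have mutual distances in $(\eta,5\eta)$, and that an estimator has risk at most $\eta^2/8$ at each. By Markov's inequality, the function nearest to the estimator is the true one with probability at least $1/2$. The pairwise Kullback–Leibler divergences are at most $25n\eta^2/2$. Fano's inequality therefore gives

$$\log k\le25n\eta^2+2. \tag{6.4}$$

Choose integers $L_1\ge2$ and $L_j\ge2L_{j-1}$, and put

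$$a_j=e^{-jL_j},\qquad n_j=\lfloor L_j/(100a_j^2)\rfloor .$$

Since $\log n_j\le3jL_j$ and $\omega_n=o(\log n)$, we can take each $L_j$ so large that $\omega_{n_j}\le L_j/j$.

Let $\mathcal I_j$ consist of the $2^{L_j}$ intervals at stage $L_j$ of the construction of the middle-third Cantor set $\mathcal C$. Number the intervals of $\mathcal I_1,\mathcal I_2,\dots$ consecutively by $\nu(I)$, so that $\nu(I)\le2^{L_j+1}$ on $\mathcal I_j$. By rescaling one bump function, choose smooth $\chi_I$ with $0\le\chi_I\le1$ and $\chi_I=1$ on $I$, with disjoint supports within each $\mathcal I_j$. Define

$$f(\theta,t)=\sum_{j\ge1}a_j\sum_{I\in\mathcal I_j}\chi_I(\theta)\cos(\pi\nu(I)t).$$

Then $|f|\le1$. The derivatives of order $l$ of the $j$th term are $O(a_j3^{lL_j})$, so $f\in C^\infty$. If $\theta,\theta'\in\mathcal C$ lie in the same interval of $\mathcal I_{j-1}$ and in different intervals of $\mathcal I_j$, orthogonality gives

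$$\|f_\theta-f_{\theta'}\|^2=\sum_{i\ge j}a_i^2\in(a_j^2,25a_j^2).$$

Suppose that some estimator has a finite upper limit at every $\theta$. Then $\mathcal C$ is the union of the sets

$$\mathcal C_N=\{\theta\in\mathcal C:\ nE_\theta\|g^*_n-f_\theta\|^2\le N\omega_n\text{ for all }n\ge N\}.$$

By Baire's theorem, some $\mathcal C_N$ is dense in a nonempty relatively open subset of $\mathcal C$. For large $j$ we can therefore choose an interval of $\mathcal I_{j-1}$ and one point of $\mathcal C_N$ in each of its $k\ge2^{L_j/2}$ subintervals in $\mathcal I_j$.

For large $j$ we have $\log k>L_j/4+2\ge25n_ja_j^2+2$. By (6.4), the risk at sample size $n_j$ exceeds $a_j^2/8$ at one of these points. Hence

$$L_j/1000\le n_ja_j^2/8\le N\omega_{n_j}\le NL_j/j,$$

which is false for large $j$. ∎

**Proof of Theorem 4.1** We first show that each chart $(f,K,U)$ has a constant $L$ such that

$$\sup_U|f_\theta-f_{\theta'}|\le L\,\|f_\theta-f_{\theta'}\|_{L_2(U)}\qquad(\theta,\theta'\in K). \tag{6.5}$$

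Inequalities of this kind are known for analytic families (Roytwarf and Yomdin (1997)), and we include a short proof. Put $v=(\theta,\theta')$, $u(v,t)=f_\theta(t)-f_{\theta'}(t)$ and $Q(v)=\int_Uu(v,t)^2dt$. The functions $u$ and $Q$ are analytic near $K^2\times U$ and $K^2$, respectively. If (6.5) fails for every $L$, the semianalytic set

$$\{(v,t,w)\in K^2\times U\times(0,1):\ Q(v)<w\,u(v,t)^2\}$$

has a limit point with $w=0$. The curve selection lemma gives an analytic arc $(v(x),t(x),w(x))$ with $w(0)=0$ that lies in this set for small $x>0$. Since $u(v(x),\cdot)$ is not zero for such $x$, there are $j\ge0$ and a continuous $u_j\not\equiv0$ with

$$u(v(x),t)=x^ju_j(t)+O(x^{j+1})$$

uniformly on $U$. Then $Q(v(x))\ge cx^{2j}$ for some $c>0$, whereas $w(x)\,u(v(x),t(x))^2=o(x^{2j})$. This contradiction proves (6.5).

Now let $g=f_\theta$ with $f\in\mathcal L$. Let $\Omega_g$ be the union of the open fibres above $\theta$ in the cell decomposition chosen for $f$. By (F1), its complement is definable of dimension less than $m$, and $g$ is analytic on $\Omega_g$.

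Say that chart $k$ *fits* if $g=f^{(k)}_{\theta'}$ almost everywhere on $U_k$ for some $\theta'\in K_k$. A compact $\Omega_0\subset\Omega_g$ is covered by the interiors of the cubes $U_k$ of finitely many fitting charts. Let $k_1$ bound their indices. If a chart does not fit, its members stay at positive $L_2(U_k)$-distance from $g$, by compactness.

Hence, for large $n$ and on the event $\|\hat g_n-g\|\le n^{-1/4}$, the accepted charts with $k\le k_1$ are exactly the fitting ones. On this event, every $t\in\Omega_0$ uses a fitting chart with $k\le k_1$. Continuity gives $g(t)=f^{(k)}_{\theta'}(t)$. The minimizing property of $\hat\theta_k$ gives

$$\|f^{(k)}_{\hat\theta_k}-g\|_{L_2(U_k)}\le2\|\hat g_n-g\|.$$

By (6.5), $\sup_{\Omega_0}|\check g_n-g|$ is thus at most a constant times $\|\hat g_n-g\|$. By (6.3), the complementary event has probability $O(e^{-a\sqrt n/2})$, and the error there is at most $2\kappa$. Theorem 3.1 (I) now gives the assertion on $\check g_n$.

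For $\bar g_n$, fix $t\in(0,1)^m$. The definition gives

$$MSE(\bar g_n(t))\le2\,MSE(\tilde g_n(t))+2\tau_n^2, \tag{6.6}$$

$$MSE(\bar g_n(t))\le MSE(\check g_n(t))+4\kappa^2P\{|\tilde g_n(t)-g(t)|>\tau_n\}. \tag{6.7}$$

Consider the Gram matrix of the local fit, in the monomials of $(T_i-t)/h_n$ and divided by $nh_n^m$. By (i) and Bernstein's inequality, its eigenvalues lie between two positive constants with probability $1-O(n^{-1})$. On this event the fit has weights $W_{ni}$ that depend only on the design, reproduce polynomials of degree $\lfloor s\rfloor$, and satisfy

$$\sum_i|W_{ni}|\le C,\qquad \sum_iW_{ni}^2\le C/(nh_n^m),$$

with $C$ depending only on $\kappa$, $s$ and $m$. Therefore

$$|\tilde g_n(t)-g(t)|\le Cb_n+C|\hat\beta-\beta|+\Big|\sum_iW_{ni}\varepsilon_i\Big|,$$

where $b_n$ is the error of best uniform approximation of $g$ on the cube by such polynomials.

On a Hölder ball, $b_n=O(h_n^s)$. So Theorem 3.1 (II) gives $MSE(\tilde g_n(t))=O(h_n^{2s})$, and (6.6) proves (II).

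If $d(g)<\infty$ and $t\in\Omega_g$, then $b_n=O(h_n^{\lfloor s\rfloor+1})=o(\tau_n)$. By (6.3), the second term exceeds $\tau_n/3$ with probability $O(n^{-1})$. By (iii), the third term exceeds $\tau_n/3$ with conditional probability at most

$$2\exp(-c\,\tau_n^2nh_n^m)=2n^{-cA'^2},$$

where $c>0$ depends only on $\kappa$, $s$ and $m$. For large $A'$ this is $O(n^{-1})$, and (6.7) completes the proof of (I). ∎

## References

Aschenbrenner, M., Dolich, A., Haskell, D., Macpherson, D. and Starchenko, S. (2016), Vapnik–Chervonenkis density in some theories without the independence property, I, *Trans. Amer. Math. Soc.*, **368**, 5889-5949.

Balcan, M.-F., Hanneke, S. and Vaughan, J. W. (2010), The true sample complexity of active learning, *Machine Learning*, **80**, 111-139.

Barron, A. R. and Cover, T. M. (1991), Minimum complexity density estimation, *IEEE Trans. Inform. Theory*, **37**, 1034-1054.

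Birgé, L. (2006), Model selection via testing: an alternative to (penalized) maximum likelihood estimators, *Ann. Inst. H. Poincaré Probab. Statist.*, **42**, 273-325.

Brown, L. D. and Low, M. G. (1996), A constrained risk inequality with applications to nonparametric functional estimation, *Ann. Statist.*, **24**, 2524-2535.

Cluckers, R. and Miller, D. J. (2011), Stability under integration of sums of products of real globally subanalytic functions and their logarithms, *Duke Math. J.*, **156**, 311-348; arXiv:0911.4373.

Comte, G., Lion, J.-M. and Rolin, J.-P. (2000), Nature log-analytique du volume des sous-analytiques, *Illinois J. Math.*, **44**, 884-888.

Dudley, R. M. (1978), Central limit theorems for empirical measures, *Ann. Probab.*, **6**, 899-929.

Härdle, W., Liang, H. and Gao, J. (2000), *Partially Linear Models* (Physica-Verlag, Heidelberg).

Hjort, N. L. and Glad, I. K. (1995), Nonparametric density estimation with a parametric start, *Ann. Statist.*, **23**, 882-904.

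Ibragimov, I. A. and Has'minskii, R. Z. (1981), *Statistical Estimation: Asymptotic Theory* (Springer, New York).

Kratsios, A., Cousins, G., Sáez de Ocáriz Borde, H., Kim, B. J. and Brugiapaglia, S. (2026), Every feedforward neural network definable in an o-minimal structure has finite sample complexity, arXiv:2605.07097.

Le Cam, L. (1973), Convergence of estimates under dimensionality restrictions, *Ann. Statist.*, **1**, 38-53.

Lion, J.-M. and Rolin, J.-P. (1997), Théorème de préparation pour les fonctions logarithmico-exponentielles, *Ann. Inst. Fourier*, **47**, 859-884.

Maříková, J. and Walsberg, E. (2015), The Hausdorff dimension of metric spaces definable in o-minimal expansions of the real field, arXiv:1510.07196.

Naito, K. (2004), Semiparametric density estimation by local $L_2$-fitting, *Ann. Statist.*, **32**, 1162-1191.

Rosenlicht, M. (1983), The rank of a Hardy field, *Trans. Amer. Math. Soc.*, **280**, 659-671.

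Roytwarf, N. and Yomdin, Y. (1997), Bernstein classes, *Ann. Inst. Fourier*, **47**, 825-858.

Stone, C. J. (1982), Optimal global rates of convergence for nonparametric regression, *Ann. Statist.*, **10**, 1040-1053.

van den Dries, L. (1998), *Tame Topology and O-minimal Structures* (Cambridge University Press, Cambridge).

van den Dries, L., Macintyre, A. and Marker, D. (1994), The elementary theory of restricted analytic fields with exponentiation, *Ann. of Math.*, **140**, 183-205.

van den Dries, L. and Miller, C. (1994), On the real exponential field with restricted analytic functions, *Israel J. Math.*, **85**, 19-56.

van der Vaart, A. W. (1997), Superefficiency, in *Festschrift for Lucien Le Cam* (Springer, New York), 397-410.

Wang, K. and Lin, L., An adaptive semiparametric estimation for partially linear models, manuscript, Shandong University.
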